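# An Open Set of Spatial Random Trees with Stationary and Scale-Invariant Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spatial random tree (SRT) is an image model in which a finite probabilistic grammar generates a hierarchy of rectangles. We construct a finite state set, and a nonempty open set of strictly positive production probabilities, for which the two-dimensional SRT has three properties. First, at bounded aspect ratio, the probability of generating an $m\times n$ image is asymptotic to $e^{fmn}(mn)^{-1/2}$ times a function of $n/m$. Second, when conditioned on growing rectangles of bounded aspect ratio, the image and its hierarchy converge to a unique stationary and mixing process. Third, the rescaled hierarchy converges to a limit that is invariant under every translation and every dilation of the plane. Since the set is open, these properties survive all small changes of the production probabilities. The proof constructs a stable self-similar solution of a continuum version of the center recursion. It gives no estimate of the number of states.

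**Index Terms**

Branching processes, context-free grammars, multiscale models, renormalization, scaling limits.

## I. Introduction

In this work, we determine the behavior on large images of an open set of *spatial random trees (SRTs)*, the image grammars of Pollak, Siskind, Harper, and Bouman [15].

Quadtree models such as [3] permit exact inference, but their region boundaries lie on a fixed dyadic grid, which causes blocky artifacts [9]. Models of natural images call instead for translation invariance and scale invariance, with objects of size $r$ occurring at density proportional to $r^{-3}$ [13]. Shifting a quadtree at random does not achieve this, because the shift remains visible in the hierarchy at all distances and the sizes remain powers of two. SRTs make the tree random while keeping exact polynomial-time inference. We ask whether a finite grammar can thereby lose every trace of a preferred position and scale.

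The question depends on the two issues left unresolved in [15], normalization and sampling. A production rule does not say where a rectangle is cut. On a given grid, the location is governed by ratios of normalizing constants, each exponential in the area. To find the law of a cut, one needs their logarithms to within $o(1)$, although lattice models usually have corrections as large as the perimeter. No effective description can cover all grammars, since it is undecidable whether a grammar of this type generates any image [16]. Later work, such as [19], concerned inference and applications. We know of no earlier scaling limit for an open set of SRTs.

Our main result, Theorem 1, shows that a finite grammar can have both invariances without any tuning of its parameters. The key idea is to let the state of a vertex be a noisy record of its aspect ratio. Such a grammar can imitate the process that repeatedly cuts the longer side of a rectangle at a random point. For a suitable law of the cut, this process forgets its initial shape faster than the number of pieces grows, which suppresses almost all perturbations. One neutral perturbation remains, a stretching of one axis. We make it decay by correlating the noise with the location of the cut.

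Section II reviews the model and states the results. Section III shows that a stable self-similar solution of a continuum recursion controls an open set of lattice grammars. Section IV constructs such a solution. Section V derives the limit processes, and Section VI discusses related work and limitations.

## II. Background and Main Result

### A. SRTs on a Given Grid

An SRT has a finite set $\mathcal N$ of nonterminal states and a finite set $\mathcal T$ of pixel values. Its rules are $j\xrightarrow{o}k,l$, with orientation $o\in\{\mathsf h,\mathsf v\}$, and $j\to u$, with $u\in\mathcal T$. A horizontal rule stacks two rectangles of equal width. A vertical rule joins two rectangles of equal height. A finite tree is ***admissible*** if the pieces fit at every vertex.

Let $w^o_{jkl}$ be the probability of $j\xrightarrow{o}k,l$, and let $a_j$ be the total probability of the terminal rules of $j$. Let $Z_j(m,n)$ be the probability that $j$ generates an admissible tree of height $m$ and width $n$. Summing the center recursion of [15] over all images gives $Z_j(1,1)=a_j$ and, for $mn>1$,

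$$
Z_j(m,n)=\sum_{k,l}\Big[w^{\mathsf h}_{jkl}\sum_{d=1}^{m-1}Z_k(d,n)Z_l(m-d,n)+w^{\mathsf v}_{jkl}\sum_{d=1}^{n-1}Z_k(m,d)Z_l(m,n-d)\Big].\tag{1}
$$

Given its root state and rectangle, the tree is sampled by the recursive method [6]: choose a term of (1) with probability proportional to its value, and continue independently in the two children.

We also allow ***weighted grammars***, in which $w$ and $a$ are arbitrary nonnegative numbers. For positive $c_j$ and $y$, the substitution

$$w^o_{jkl}\mapsto w^o_{jkl}c_kc_l/c_j,\qquad a_j\mapsto ya_j/c_j$$

multiplies $Z_j$ by $y^{mn}/c_j$ and leaves the conditioned laws unchanged. For strictly positive weights and small $y$, iteration from zero gives a positive solution of $c_j=ya_j+\sum w^o_{jkl}c_kc_l$. The substitution then turns the weights into probabilities. It therefore suffices to prove our results for a nonempty open set of strictly positive weights.

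### B. Statement of the Results

We view pixels as unit squares in $\mathbb R^2$. An $m\times n$ rectangle has ***size*** $\sqrt{mn}$ and ***aspect ratio*** $\alpha=e^{|\theta|}$, where $\theta=\log(n/m)$. The ***hierarchy*** of a tree is the set of pairs (rectangle, state) of its internal vertices. It is a point process on the space of nondegenerate rectangles marked by states, with the vague topology. Its restriction to a window consists of the rectangles contained in that window.

**Theorem 1.** *There is a finite set $\mathcal N$ such that, for every finite nonempty $\mathcal T$, the following hold on a nonempty open set of strictly positive production probabilities.*

(i) *There are $\delta>0$, a real number $f$, and strictly positive $C^1$ functions $\varphi_j(\theta)=O(e^{-5|\theta|})$ such that, uniformly in $m,n\ge1$,*

$$
Z_j(m,n)=\frac{e^{fmn}}{\sqrt{mn}}\Big[\varphi_j(\theta)+O\big((mn)^{-\delta}\alpha^{-3}\big)\Big].\tag{2}
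$$

*The number $f$ is a real-analytic function of the production probabilities.*

(ii) *Condition the SRT on any sequence of rectangles of bounded aspect ratio that eventually contain each bounded set, with any root states. The image and the hierarchy converge jointly, in total variation on every bounded window. The limit $(\mathbf u,\Xi)$ does not depend on these choices. It is stationary and mixing under translations of $\mathbb Z^2$.*

(iii) *As $L\to\infty$ through the reals, $\Xi/L$ converges in distribution to a point process whose law is invariant under all translations and dilations of $\mathbb R^2$. Its expected number of rectangles of size at least $r$, per unit area, is $cr^{-2}$ with $0<c<\infty$.*

The hierarchy can also produce long-range dependence in the observed pixels.

**Corollary 1.** *For every $\epsilon>0$ there is a strictly positive SRT with $\mathcal T=\{-1,1\}$ that satisfies (2), (ii), and (iii), and whose limiting image obeys $\operatorname{Cov}(u_p,u_{p'})\ge c|p-p'|^{-\epsilon}$ for some $c>0$ and all $p\ne p'$.*

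## III. Stable Profiles

### A. The Continuum Recursion

For functions on $(0,\infty)^2$, put

$$(g*_{\mathsf v}h)(m,n)=\int_0^n g(m,n-b)h(m,b)\,db,$$

and define $*_{\mathsf h}$ likewise in the first variable. Let $B$ be the symmetric bilinear map with

$$B(z,z)_j=\sum_{o,k,l}w^o_{jkl}\,z_k*_oz_l .$$

Replacing integrals by $\varepsilon$ times sums defines $B_\varepsilon$ on the lattice $\{\varepsilon,2\varepsilon,\dots\}^2$. Eq. (1) reads $Z=a\mathbf 1_{(1,1)}+B_1(Z,Z)$, and the substitution $Z(m,n)=\varepsilon z(\varepsilon m,\varepsilon n)$ turns $B_1$ into $B_\varepsilon$. Since areas add, both $B$ and $B_\varepsilon$ satisfy

$$2B(z,mn\,z)=mn\,B(z,z).\tag{3}$$

We use the weights $e_p=(mn)^{-1/2}\alpha^{-p}$ and the following spaces.

- $X^x_p$ consists of the Borel functions bounded by a multiple of $(mn)^xe_p$, with the weighted supremum norm.
- $\mathcal S^x$ consists of the smooth functions whose derivatives of order $i$ lie in $X_p^{x-i/2}$ for all $i\geq 0$ and all $p$.
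- $C_p$ consists of the continuous functions of $\theta$ that are $O(e^{-p|\theta|})$. The space $C^1_p$ requires the same of the derivative.

We say that $(mn)^{x-1/2}\psi(\theta)$ has ***degree*** $x$ and ***shape*** $\psi$. Put $s=1$ for $o=\mathsf v$ and $s=-1$ for $o=\mathsf h$. Convolving a function of degree $x$ and shape $\psi$ with one of degree $0$ and shape $\varphi$ gives degree $x$ and shape

$$
e^{s\theta/2}\int_0^1u^x\,\psi(\theta+s\log u)\,\varphi(\theta+s\log(1-u))\,\frac{du}{\sqrt{u(1-u)}}.\tag{4}
$$

**Definition 1.** *The weights $w$ are **alternating** if, for each orientation, the directed graph joining a state to its possible children under rules of that orientation has no cycle. A **profile** is a nonzero, nonnegative $\varphi\in C^1_5$ such that $z^*=(mn)^{-1/2}\varphi(\theta)$ satisfies $z^*=B(z^*,z^*)$.*

**Lemma 1.**

(a) *Let $p\ge|x|+1$ and $p'\ge|y|+1$. Each convolution is bounded from $X^x_p\times X^y_{p'}$ to $X^{x+y}_{\min(p-|y|,\,p'-|x|)}$. The same holds on lattices, uniformly in $\varepsilon$. Also $\mathcal S^x*_o\mathcal S^y\subset\mathcal S^{x+y}$.*

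(b) *Let $w$ be alternating, $z\in\mathcal S^0$, and $q=4|\mathcal N|$. For $x\ge-1$, the $q$-th power of $2B(z,\cdot)$ maps $X^x_3$ continuously into $\mathcal S^x$, with bounds independent of $x$.*

(c) *If $z,z'$ and their images under $m\partial_m$ and $n\partial_n$ lie in $X^0_5$, then $|B_\varepsilon(z,z')-B(z,z')|\le C\varepsilon(mn)^{-1/2}e_3$. The constant is bounded by a multiple of the product of the corresponding norms.*

(d) *If $w$ is alternating and $\varphi$ is a profile, then $z^*\in\mathcal S^0$.*

*Proof.* See Appendix. ■

### B. The Linearized Recursion

Fix alternating weights with a profile. Let $\mathcal L=2B(z^*,\cdot)$, and let $\mathcal L_x$ be its action on shapes of degree $x$. A dot denotes $d/dx$. By (3), $\mathcal L_1\varphi=\varphi$. This solution corresponds to changing $f$ in (2), and we require it to be the only one that does not decay.

**Definition 2.** *The profile is **stable** if the following hold for $\psi\in C_3$.*

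(S1) *If $\operatorname{Re}x\ge0$, $x\ne1$, and $\mathcal L_x\psi=\psi$, then $\psi=0$.*

(S2) *If $(I-\mathcal L_1)\psi=c\dot{\mathcal L}_1\varphi$, then $c=0$ and $\psi\in\mathbb C\varphi$.*

By Lemma 1, solutions of these equations decay faster than every exponential.

Assume that the profile is stable. We first remove the small scales. Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put

$$z^0=\zeta(mn)z^*,\qquad t^0=z^0-B(z^0,z^0),\qquad \mathcal L^0=2B(z^0,\cdot).$$

Since $B(z^0,z^0)\le\zeta(mn)^2z^*$, we have $t^0\ge0$, and $t^0=0$ for $mn\le1$. Both $z^0-z^*$ and $t^0$ lie in $\mathcal S^{-y}$ for every $y\ge0$.

**Lemma 2.** *There is $\delta\in(0,1/4)$ such that, with $X=X^0_3\cap X^{-\delta}_3$, the map*

$$A(h,\beta)=(I-\mathcal L^0)h+\beta\,mn\,t^0$$

*is an isomorphism from $X\times\mathbb R$ onto $X$.*

*Proof.* On $\operatorname{Re}x>-1$, the operators $\mathcal L_x$ on $C_3$ are analytic and uniformly bounded. By Lemma 1(b), $\mathcal L_x^q$ is compact. The operator $(m\partial_m+n\partial_n)^2$ multiplies a function of degree $x$ by $(2x-1)^2$, so the same lemma gives

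$$\|\mathcal L_x^q\|\le C(1+|x|)^{-2}.\tag{5}$$

By the analytic Fredholm theorem, $(I-\mathcal L_x)^{-1}$ is meromorphic. By (5) and (S1), for some $\delta\in(0,1/4)$ its only pole in $\operatorname{Re}x\ge-2\delta$ is $x=1$. The leading Laurent coefficient there has range $\mathbb C\varphi$. The pole is simple, since otherwise the two leading coefficients would violate (S2).

Choose $x_0>1$ so that $\|\mathcal L_x^q\|\le1/2$ for $\operatorname{Re}x\ge x_0$. By positivity, $\mathcal L^q$ and $(\mathcal L^0)^q$ are contractions of $X_3^{x_0}$.

Given $F\in X$, put

$$F_1=(\mathcal L^0)^qF\in\mathcal S^{-\delta},\qquad k=\sum_{i\ge0}(\mathcal L^0)^iF_1\in\mathcal S^{x_0}.$$

Then $k=\mathcal Lk+F_2$, where $F_2=F_1+2B(z^0-z^*,k)\in\mathcal S^{-\delta}$. The functions $F_1$, $F_2$, and $k$ vanish for $mn\le1$. Multiply them by $\sqrt{mn}$ and regard them as $C_3$-valued functions of $\tau=\log(mn)$. The Laplace transform in $\tau$ turns $\mathcal L$ into $\mathcal L_x$. Hence

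$$
k(\tau)=\sum_{i<q}(\mathcal L^iF_2)(\tau)+\int_0^\tau G(\tau-t)F_2(t)\,dt,
$$

where

$$
G(t)=\frac1{2\pi i}\int_{\operatorname{Re}x=x_0}e^{xt}\mathcal L_x^q(I-\mathcal L_x)^{-1}dx .
$$

By (5), we may move the contour to $\operatorname{Re}x=-2\delta$. This gives $G(t)=e^t\Pi+O(e^{-2\delta t})$, where $\Pi$ has range $\mathbb C\varphi$. Since $\|F_2(t)\|=O(e^{-\delta t})$, there is a real $\beta$ with $k-\beta\,mn\,z^0\in X$.

Eq. (3) gives $(I-\mathcal L^0)(mn\,z^0)=mn\,t^0$. Therefore

$$h=\sum_{i<q}(\mathcal L^0)^iF+k-\beta\,mn\,z^0$$

solves $A(h,\beta)=F$.

Finally, suppose $A(h,\beta)=0$. Then $h+\beta\,mn\,z^0$ is fixed by $\mathcal L^0$, so it vanishes for $mn\le1$. It thus lies in $X_3^{x_0}$ and must be zero. As $mn\,z^0\notin X$, we get $\beta=0$ and $h=0$. ■

### C. From a Stable Profile to an Open Set of Grammars

Let $X_\varepsilon$ be the lattice version of $X$. Let $t_\varepsilon$ be the restriction of $t^0\mathbf 1\{mn\le\varepsilon^{-1/2}\}$ to the lattice.

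**Lemma 3.** *For small $\varepsilon$, the maps $A_\varepsilon(h,\beta)=h-2B_\varepsilon(z^0,h)+\beta\,mn\,t_\varepsilon$ from $X_\varepsilon\times\mathbb R$ to $X_\varepsilon$ have uniformly bounded inverses.*

*Proof.* See Appendix. ■

**Proposition 1.** *Suppose that some alternating weights have a stable profile. Then there is an alternating weighted grammar, on a larger finite state set, such that Theorem 1(i) holds for all strictly positive weights in a neighborhood of it, with uniform implied constants.*

*Proof.* *Step 1: a lattice solution.* At least one child has half the area of its parent or more. Lemma 1(a) therefore shows that $B_\varepsilon$ is uniformly bounded on $X_\varepsilon\times X_\varepsilon$. With $z=z^0+h$, the equation

$$z=t+B_\varepsilon(z,z),\qquad t=(1-\beta mn)t_\varepsilon,\tag{6}$$

becomes

$$A_\varepsilon(h,\beta)=[t_\varepsilon-t^0]+[B_\varepsilon(z^0,z^0)-B(z^0,z^0)]+B_\varepsilon(h,h).$$

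Both brackets are $O(\varepsilon)$ in $X_\varepsilon$. For the second, use Lemma 1(c) and the fact that it vanishes for $mn\le1$. Lemma 3 and the contraction principle give a solution with $\|h\|+|\beta|=O(\varepsilon)$.

Fix $\varepsilon$ so small that $t\ge0$ and that the map

$$(k,b)\mapsto k-2B_\varepsilon(z,k)+b\,mn\,t\tag{7}$$

is invertible. This is possible because (7) differs from $A_\varepsilon$ by $O(\varepsilon)$. Now rescale $z$ and $t$ to the integer lattice. The function $z^*$ is unchanged by this rescaling. The source $t$ has finite support and vanishes at $(1,1)$.

*Step 2: realizing the source.* Add a state $[m,n]$ for each pair in a box $\{1,\dots,n_0\}^2$ containing the support of $t$. Give weight one to the rules

$$[m,n]\xrightarrow{\mathsf v}[m,1],[m,n-1]\quad(n\ge2),\qquad [m,1]\xrightarrow{\mathsf h}[1,1],[m-1,1]\quad(m\ge2).$$

Give $[1,1]$ terminal weight one and all other states terminal weight zero. Then $[m,n]$ generates only the $m\times n$ rectangle, with weight one.

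Give each old state $j$ a copy of the rule of $[m,n]$, with weight $t_j(m,n)$. The resulting grammar $(\bar w,\bar a)$ is alternating. By (6), its function $Z$ equals $z$ on the old states. Write $Z_{\rm new}$ for its finitely supported part on the new states.

*Step 3: perturbing all weights.* Extend $\varphi$ by zero on the new states. Every new rule has two new children, so $\varphi$ is still a profile and $\mathcal L_0$ is extended by zero. The operator $I-\mathcal L_0$ is invertible on $C^1_5$, by (S1) and compactness of $\mathcal L_0^q$. The implicit function theorem gives shapes $\varphi^w\in C^1_5$, analytic in $w$ near $\bar w$, whose degree-zero functions satisfy $z^w=B^w(z^w,z^w)$.

On the integer lattice, consider

$$\Phi(w,a,h,f)=z^w+h-B^w_1(z^w+h,z^w+h)-e^{-f}a\mathbf 1_{(1,1)},\qquad h\in X_1 .$$

By Lemma 1(a,c), $\Phi$ is analytic with values in $X_1$. It vanishes at $(\bar w,\bar a,Z-z^*,0)$, where its derivative in $(h,f)$ is

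$$(k,b)\mapsto k-2B^{\bar w}_1(Z,k)+b\bar a\mathbf 1_{(1,1)}.$$

Substitute $k=k'-b\,mn\,Z_{\rm new}$. By (3), the derivative becomes $k'-2B_1^{\bar w}(Z,k')+b\,mn\,t$, which is block triangular. On the new states it is the identity minus a nilpotent operator. On the old states and $b$ it is the rescaled map (7). It is therefore invertible.

Thus $\Phi=0$ has an analytic solution $(h,f)$ for all $(w,a)$ near $(\bar w,\bar a)$. Since (1) has a unique solution, $z^w+h=e^{-fmn}Z$. This is (2).

*Step 4: positivity.* Let the weights be strictly positive. By (2) and continuity, $\varphi^w\ge0$. Let $T$ be the nonempty open set of values $e^\theta$ at which some component of $\varphi^w$ is positive. If $y,y'\in T$, then by (4) all components are positive at $y+y'$ and at $(1/y+1/y')^{-1}$. Hence $T$ is invariant under multiplication by positive rationals, so $T=(0,\infty)$. Writing $y=y/2+y/2$ shows that all components are positive everywhere. ■

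## IV. Construction of a Stable Profile

### A. Cutting the Longer Side

Fix a small $\eta>0$. Let $U$ have density proportional to $u(1-u)$ times a smooth symmetric cutoff with values in $[0,1]$. The cutoff is positive exactly on $(\eta,1-\eta)$ and equals one on $[2\eta,1-2\eta]$. Put $U_1=U$ and $U_2=1-U$.

The space of ***labels*** is the disjoint union

$$\mathcal R=[-r_*,0^-]\sqcup[0^+,r_*],\qquad r_*=1+\log(1/\eta).$$

Write $s=s(r)$ for the sign of a label. Cutting the longer side of a rectangle with $\theta=r$ in proportions $U_1,U_2$ produces the labels $r+s\log U_i$. Define

$$K_x\psi(r)=\mathbf E\sum_{i=1}^2U_i^x\,\psi(r+s\log U_i),\qquad \mu(x)=2\mathbf EU^x .$$

Each $K_x$ maps bounded functions compactly into continuous functions, and $K_1$ is a Markov operator. Let $\varpi$ be a stationary distribution of $K_1$. Note that $\mu(1)=1$ and $\mu'(1)<0$.

**Lemma 4.** *For sufficiently small $\eta$, the following hold.*

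(a) *If $\operatorname{Re}x\ge0$ and $K_x\psi=\psi$ for a bounded $\psi\neq0$, then $x=1$ and $\psi$ is constant.*

(b) *Let $\chi=(I-K_0)^{-1}(s/2)$. There is a smooth function $\Gamma(r,u)=\Gamma(r,1-u)$, with $\mathbf E\Gamma(r,U)=0$ for all $r$, such that*

$$\gamma:=\int\mathbf E\Big[\Gamma(r,U)\sum_i\chi(r+s\log U_i)\Big]\,\varpi(dr)<0 .$$

*Proof.* (a) As $\eta\to0$, $\mu(x)$ tends to $12/((x+2)(x+3))$, uniformly on $\operatorname{Re}x\ge-3/2$. This rational function equals one only at $1$ and $-6$, and it vanishes at infinity. By Rouché's theorem, for small $\eta$ the only zero of $1-\mu$ in that half-plane is a simple zero at $1$.

Consider a renewal process whose step is $-\log U_i$, with $i$ chosen with probability $U_i$. The step has a smooth, compactly supported density with Laplace transform $\mu(1+\lambda)$. The renewal density has transform $\mu(1+\lambda)/(1-\mu(1+\lambda))$. Moving the inversion contour to $\operatorname{Re}\lambda=-5/2$ shows that the renewal density at $t$ is a constant plus $O(e^{-5t/2})$. The overshoot of level $t$ therefore converges in total variation at the same rate.

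Now cut the longer side repeatedly, each time keeping a piece with probability proportional to its area. The function $(mn)^{x-1}\psi(\theta)$ is harmonic for this chain. Start with $(\log m,\log n)=(t,t+r)$ for large $t$, and stop when both coordinates are negative. This takes a bounded number of steps. Only the larger coordinate moves, so the final coordinates are minus the overshoots of two independent renewal processes. Hence

$$e^{(x-1)(2t+r)}\psi(r)=c+O(e^{-5t/2}),$$

with $c$ independent of $r$. If $\psi(r)\ne0$, this forces $x=1$ or $\operatorname{Re}x\le-1/4$. For $x=1$, it gives $\psi\equiv c$.

(b) By (a) and compactness, $\chi$ exists and is continuous on $\mathcal R$. Put

$$\Delta(r,U)=\frac s2+\sum_i\chi(r+s\log U_i)-\chi(r),$$

so that $\mathbf E\Delta(r,U)=0$. We claim that $\Delta$ is not almost surely zero when $r$ has law $\varpi$.

For small $\eta$, every label can move near $2$ or $-2$ in one step, and from there to any point of $[-1,1]$. So the support of $\varpi$ contains $[-1,1]$. If $\Delta$ vanished almost surely, continuity at $U=1/2$ would give

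$$\chi(r)=s/2+2\chi(r-s\log2)\qquad(|r|\le1,\ |r|\ne\log2).$$

Letting $r\to\pm\log2$ from both sides gives $\chi(0^+)=\chi(0^-)=:c$ and $\chi(\pm\log2)=\pm\frac12+2c$. Taking $r=0^\pm$ then gives $c=\mp\frac12+4c$ for both signs, a contradiction.

Take $\Gamma$ to be a smooth, symmetric, centered approximation of $-\Delta$ in $L^2$. Then $\gamma=\int\mathbf E[\Gamma\Delta]\,d\varpi<0$. ■

### B. A Finite Grammar

We build a grammar in which a state with label $r$ generates rectangles with $\theta=r+\sigma\xi$. Here $\sigma$ is small and $\xi$ is of order one.

Let $N_0$ be independent of $U$, with a smooth even density supported in $[-1,1]$. Let $\pi$ round labels to a finite set, preserving signs, with error at most $\sigma^2$. The children of $r$ receive the labels

$$r_i=\pi(r+\sigma N+s\log U_i),\qquad N=N_0+\Gamma(r,U).$$

These lie in $\mathcal R$ for small $\sigma$. Define $\tilde N$ and $\tilde U_i$ by $r_i=r+\sigma\tilde N+s\log\tilde U_i$ and $\tilde U_1+\tilde U_2=1$. Then $\tilde N=N+O(\sigma)$ and $\tilde U_i=U_i+O(\sigma^2)$. Put

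$$
M=\frac s\sigma\log\sum_i\tilde U_ie^{s\sigma\xi_i},\qquad u=\tilde U_1e^{s\sigma(\xi_1-M)},\qquad J=e^{s\sigma(\xi_1+\xi_2-M)/2}.
$$

Joining rectangles with $\theta_i=r_i+\sigma\xi_i$ gives a rectangle with $\theta=r+\sigma(\tilde N+M)$. The first child occupies the fraction $u=e^{s(\theta_1-\theta)}$ of it. At $\sigma=0$ there is no rounding, and we set $\tilde N=N$, $M=U_1\xi_1+U_2\xi_2$, $u=U_1$, and $J=1$.

For $\lambda\in\{1,2\}$, let $\mathcal E_\lambda$ be the space of measurable families $h=(h_r)_{r\in\mathcal R}$ with finite norm

$$\sup_r\int e^{\lambda|\xi|}|h_r(\xi)|\,d\xi.$$

Write $(\pi h)_r=h_{\pi(r)}$, $\partial=d/d\xi$, and $\mathsf m_i(h)(r)=\int\xi^ih_r(\xi)\,d\xi$. Define $\mathcal B_{\sigma,x}$, through test functions $\phi$, by

$$
\int\phi\;\mathcal B_{\sigma,x}(h,g)_r=\mathbf E\iint\phi(\tilde N+M)\,J\,u^x\,h_{r_1}(\xi_1)g_{r_2}(\xi_2)\,d\xi_1d\xi_2 .\tag{8}
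$$

Define $\mathcal B'_{\sigma,x}$ in the same way with an additional factor $N_0$.

At $x=0$ both maps are symmetric. Shifting both $\xi_i$ by $t$ shifts $M$ by $t$ and multiplies $J$ by $e^{s\sigma t/2}$. Hence both maps satisfy

$$\partial\mathcal B(h,g)=\mathcal B(\partial h,g)+\mathcal B(h,\partial g)+\tfrac{s\sigma}2\mathcal B(h,g).\tag{9}$$

**Lemma 5.** *For $\operatorname{Re}x\ge0$ and small $\sigma$, the maps $\mathcal B_{\sigma,x}$ are uniformly bounded from $\mathcal E_\lambda\times\mathcal E_\lambda$ to $\mathcal E_\lambda$. If $g$ is norm-continuous in $r$, then $\mathcal B_{0,x}(\cdot,g)$ is compact, its values are continuous in $r$, and*

$$\sup_{\|h\|\le1}\|\mathcal B_{\sigma,x}(h,g)-\mathcal B_{0,x}(\pi h,g)\|\to0\qquad(\sigma\to0),$$

*uniformly for bounded $x$. The same holds for $\mathcal B'$.*

*Proof.* See Appendix. ■

We first solve the fixed-point equation at $\sigma=0$. Run the cutting process forever from label $r$. Let $g^0_r$ be the density of $\sum_vA_vN_v$, where $A_v$ is the area fraction of vertex $v$ and $N_v$ is its copy of $N$.

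Given the earlier generations, the terms of generation $i$ are independent, centered, and bounded by $CA_v$. Within that generation, $\sum A_v^2\le(1-\eta)^i$. The series therefore converges and is sub-Gaussian, uniformly in $r$. Its law is continuous in $r$, since almost surely no descendant has label zero. The root's $N_0$ is independent of the rest of the sum. Thus $g^0$ and all its derivatives lie in $\mathcal E_2$ and are continuous in $r$. By construction,

$$g^0=\mathcal B_{0,0}(g^0,g^0),\qquad\mathsf m_0(g^0)=1,\qquad\mathsf m_1(g^0)=0.$$

Let $L_x=2\mathcal B_{0,x}(\cdot,g^0)$. Eq. (8) gives

$$
\begin{aligned}
\mathsf m_0(L_xh)&=K_x\mathsf m_0(h),\\
\mathsf m_1(L_xh)&=K_{x+1}\mathsf m_1(h)+\mathbf E\Big[\Gamma\sum_iU_i^x\,\mathsf m_0(h)(r_i)\Big].
\end{aligned}\tag{10}
$$

**Lemma 6.** *Let $\operatorname{Re}x\ge0$. On the subspace $\mathsf m_0=\mathsf m_1=0$, all eigenvalues of $L_x$ have modulus at most $1-\eta$. The kernel of $I-L_x$ is $\mathbb Cg^0$ for $x=1$, is $\mathbb C\partial g^0$ for $x=0$, and is zero otherwise.*

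*Proof.* On that subspace, the Fourier norm $\sup_{r,t}|\hat h_r(t)|/t^2$ is finite. By (8), $L_x$ multiplies it by at most $2\mathbf EU^2\le1-\eta$. This proves the first claim.

We have $L_1g^0=g^0$ by symmetry, and $L_0\partial g^0=\partial g^0$ by (9). Suppose $L_xh=h$. By (10) and Lemma 4(a), $\mathsf m_0(h)=0$, after subtracting a multiple of $g^0$ if $x=1$. In the same way $\mathsf m_1(h)=0$, after subtracting a multiple of $\partial g^0$ if $x=0$. The remainder vanishes by the first claim. ■

**Lemma 7.** *For small $\sigma>0$ there are $g\ge0$, with $\mathsf m_0(g)=1$ and $\mathsf m_1(g)=0$, and functions $c_r,d_r$ such that*

$$g=c\,\mathcal B_{\sigma,0}(g,g)+d\,\mathcal B'_{\sigma,0}(g,g).\tag{11}$$

*As $\sigma\to0$, $(c,d)\to(1,0)$ uniformly, and $\partial^ig\to\partial^ig^0$ in $\mathcal E_2$ for $i\le2$.*

*Proof.* Use the norm $\sum_{i\le2}\|\partial^ih\|_{\mathcal E_2}$. By (9), the bounds of Lemma 5 at $x=0$, and its conclusions for $g=g^0$, hold in this norm too.

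Let $g$ range over a small fixed ball around $g^0$ in the affine space $\mathsf m_0=1$, $\mathsf m_1=0$. Define $T_\sigma g$ as the right side of (11), with $c_r,d_r$ chosen to make its mass one and its mean zero. At $\sigma=0$, the matrix of this linear system is $\operatorname{diag}(1,\mathbf EN_0^2)$. So for small $\sigma$ it is uniformly invertible and $c_r>|d_r|$. Thus $T_\sigma$ preserves nonnegativity and has uniformly bounded first and second derivatives.

Lemma 5 gives $T_\sigma g^0\to g^0$, and $DT_\sigma(g^0)=L_0\pi+o(1)$ on the subspace $\mathsf m_0=\mathsf m_1=0$. The derivative of $(c,d)$ contributes only $o(1)$, because $L_0\pi$ preserves this subspace.

By compactness and Lemma 6, $\|L_0^i\|\le1/4$ on the subspace for some $i$. Compactness and continuity in $r$ give $\|\pi L_0-L_0\|\to0$, so $(L_0\pi)^i=L_0^i\pi+o(1)$. Hence $T_\sigma^i$ contracts a smaller fixed ball, with constant $1/2$. Its fixed point tends to $g^0$ and is nonnegative, being the limit of the iterates of $g^0$. By uniqueness, it is also fixed by $T_\sigma$. ■

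We can now define the grammar. Its states are the rounded labels. State $r$ has only vertical rules if $s=1$ and only horizontal rules if $s=-1$, with weights

$$w_{rkl}=(e^{-sk}+e^{-sl})^{1/2}\;\mathbf E\big[(c_r+d_rN_0)\mathbf 1\{r_1=k,\ r_2=l\}\big]\ \ge0.\tag{12}$$

A child with the same sign as $r$ has $|r_i|\le|r|-\eta/2$, so these weights are alternating.

Integrate (4) against a test function, and take the arguments $\theta_1,\theta_2$ of $\psi,\varphi$ as variables. Since $d\theta\,du=u(1-u)\,d\theta_1d\theta_2$, the result is

$$\iint\phi(\theta)\,u^x\,(e^{-s\theta_1}+e^{-s\theta_2})^{-1/2}\,\psi(\theta_1)\varphi(\theta_2)\,d\theta_1d\theta_2 .$$

The product of the square-root factor here and the one in (12) is $J$. Eq. (11) therefore says that

$$\varphi_r(\theta)=\sigma^{-1}g_r\big((\theta-r)/\sigma\big)$$

is a profile. It belongs to $C^1_5$ for small $\sigma$, because $g_r$ and $\partial g_r$ are continuous and $O(e^{-2|\xi|})$. Under the same change of variables, $\mathcal L_x$ becomes

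$$L_x^\sigma=2\,(c\,\mathcal B_{\sigma,x}+d\,\mathcal B'_{\sigma,x})(\cdot,g)=L_x\pi+o(1).\tag{13}$$

The error is in the operator norm of $\mathcal E_1$, uniformly for bounded $x$ with $\operatorname{Re}x\ge0$.

### C. Stability

**Proposition 2.** *For all sufficiently small $\sigma>0$, this profile is stable.*

*Proof.* Suppose that, along a sequence $\sigma\to0$, either (S1) fails at $x=x_\sigma$, or (S2) fails, in which case we set $x=1$. The offending solution extends from the rounded labels to all of $\mathcal R$ through its equation. We pass to subsequences freely.

Eq. (13) and Lemma 5 give the following compactness principle. Suppose that $x\to x_*$, that $k$ is bounded in $\mathcal E_1$, and that $(I-L_x^\sigma)k\to F$, with $F$ continuous in $r$. Then a subsequence of $k$ converges in norm to a solution of $(I-L_{x_*})k_*=F$. Fix a label $r_0$.

*Case 1: $x\to x_*\notin\{0,1\}$.* Eigenfunctions of norm one converge to a nonzero element of $\ker(I-L_{x_*})$, contrary to Lemma 6.

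*Case 2: $x\to1$.* We have $L_1^\sigma g=g$. Subtract a multiple of $g$ from the offending solution to obtain $k$ with $\mathsf m_0(k)(r_0)=0$. After scaling, for some number $b$,

$$(I-L^\sigma_x)k=b\,\frac{L_x^\sigma-L_1^\sigma}{x-1}\,g,\qquad\|k\|+|b|=1,$$

where the quotient is a derivative if $x=1$. By analyticity the quotient converges, so $(I-L_1)k_*=b_*\dot L_1g^0$ in the limit. Taking masses and integrating against $\varpi$ gives $b_*\mu'(1)=0$. Hence $b_*=0$ and $k_*\in\mathbb Cg^0$. The condition at $r_0$ gives $k_*=0$, a contradiction.

*Case 3: $x\to0$.* This is the stretching mode, and it is here that $\Gamma$ is used. Normalized eigenfunctions $h$ converge to a nonzero multiple of $\partial g^0$. We can therefore scale them so that $k=h-\partial g$ has $\mathsf m_1(k)(r_0)=0$. By (9) and (11), $\partial g=L_0^\sigma\partial g+\frac{s\sigma}2g$. Consequently,

$$(I-L_x^\sigma)k=(L_x^\sigma-L_0^\sigma)\partial g-\tfrac{s\sigma}2g.\tag{14}$$

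We have $1/u\le Ce^{2\sigma\max|\xi_i|}$, and $g,\partial g$ are bounded in $\mathcal E_2$. So $L_x^\sigma\partial g$ is analytic and uniformly bounded in $\mathcal E_1$ for $|x|<1$. By Vitali's theorem, the first term on the right of (14) is $x\dot L_0\partial g^0+o(|x|)$.

Divide $k$, $x$, and $\sigma$ by $\|k\|+|x|+\sigma$ and pass to the limit. We obtain

$$(I-L_0)k_*=x_*\dot L_0\partial g^0-\tfrac{s\sigma_*}2g^0,\qquad \|k_*\|+|x_*|+\sigma_*=1,$$

with $\operatorname{Re}x_*\ge0$ and $\sigma_*\ge0$. By (10), $\dot L_0\partial g^0$ has mass zero and first moment $-\mu'(1)$. Taking masses gives $\mathsf m_0(k_*)=-\sigma_*\chi$. Taking first moments and integrating against $\varpi$ then gives

$$\sigma_*\gamma=x_*|\mu'(1)|.$$

Since $\gamma<0$, we must have $\sigma_*=x_*=0$. Then $k_*\in\mathbb C\partial g^0$, and the condition at $r_0$ gives $k_*=0$, a contradiction.

*Case 4: $|x|\to\infty$.* For real $b$ with $0\le b\le\operatorname{Re}x$, we have $|L_x^\sigma h|\le L_b^\sigma|h|$. Also $\|L_b\|\le C(1-\eta)^b$. So $\operatorname{Re}x$ is bounded, and we may write $x=b+i\omega$ with $b\to b_*$ and $|\omega|\to\infty$.

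For an eigenfunction $h$ of norm one, put $k_r(\xi)=e^{i\omega s(r)(r+\sigma\xi)}h_r(\xi)$. Since $u=e^{s(\theta_1-\theta)}$, on labels of sign $s$ we have

$$k=L_b^\sigma(E^sk),\qquad E^s_y(\xi)=\begin{cases}1,&s(y)=s,\\ e^{2i\omega s(y+\sigma\xi)},&s(y)=-s.\end{cases}$$

By (13) and compactness, $k$ converges to a limit $k_*$ of norm one that is continuous in $r$.

On labels of sign $-s$, the function $\pi E^s$ tends to zero weak-$*$ in $L^\infty(dy\,d\xi)$. Indeed, if $\omega\sigma$ stays bounded, rounding changes the phase by $O(\omega\sigma^2)=o(1)$, and the Riemann–Lebesgue lemma applies in $(y,\xi)$. If $|\omega|\sigma\to\infty$, it applies in $\xi$ for each $y$.

The compact operator $L_{b_*}$ therefore removes the contribution of children of the opposite sign. Thus $k_*$ satisfies an equation involving only children of the same sign. Each such step reduces $|r|$ by at least $\eta$, so iterating the equation gives $k_*=0$, a contradiction. ■

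Propositions 1 and 2 prove Theorem 1(i).

## V. The Limit Processes

### A. The Ancestors of a Pixel

Fix a strictly positive grammar from Proposition 1 and a pixel center $p$. The ***margins*** of a rectangle containing $p$ are the distances from $p$ to its four sides. For $L>1$, let $R(L)$ be the largest ancestor of $p$ of size less than $L$.

**Lemma 8.** *Suppose that the neighborhood in Proposition 1 is small enough. For roots of aspect ratio at most $\alpha_0$, the following hold with $C=C(\alpha_0)$.*

(a) *For $L\ge1$, the expected number of ancestors of $p$ with size in $[L,2L]$ is at most $C$.*

(b) *If $L\ge K\ge2$ and the root has margins at least $L$, then with probability at least $1-C/K$ all margins of $R(L)$ lie in $[L/K,KL]$.*

*Proof.* See Appendix. ■

We call $R(L)$ ***good*** when the event in (b) occurs.

**Lemma 9.** *For every $\epsilon>0$ and $\alpha_0$ there is $\Lambda$ with the following property. Let $\rho\ge1$. Take two roots, with any states, aspect ratios at most $\alpha_0$, and margins at least $\Lambda\rho$. Their trees can be coupled so that, with probability at least $1-\epsilon$, they share a subtree whose rectangle has margins at least $\rho$.*

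*Proof.* Put $L_i=K\rho(2K)^i$ for $0\le i\le I$, and $\Lambda=K(2K)^I$. In each tree, $R(L_I),\dots,R(L_0)$, together with their states, form a Markov chain.

Suppose that $R(L_i)$ is good and $i\ge1$. Fix a state, and a target lattice rectangle with margins in $[L_i/(4K),L_i/(2K)]$. Four cuts, one on each side of $p$, lead from $R(L_i)$ to the target. All rectangles involved have sides comparable to $L_i$. By (2) and strict positivity, each cut has probability at least $c_K/L_i$.

The number of targets is of order $L_i^4$, and each has size at least $L_{i-1}$. Hence the transition laws from all good values of $R(L_i)$ have a common component of mass $c'_K>0$, independent of $i$ and $\rho$.

Use this component to merge the two chains whenever both are good, and keep them equal after they merge. By Lemma 8(b) and Markov's inequality, both are good at no fewer than $I/2$ of the indices $i\geq1$, except with probability $4C/K$. So they merge, and end in a good $R(L_0)$, except with probability

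$$5C/K+(1-c_K')^{I/2}.$$

Choose $K$ and then $I$ to make this at most $\epsilon$. Below the common vertex, use the same subtree. ■

### B. Proof of Theorem 1(ii)

By Lemma 9, the laws on each bounded window are Cauchy in total variation, and their limit does not depend on the sequence of roots. Translating the sequence shows that the limit is stationary.

For mixing, fix $\rho\ge1$ and $\epsilon>0$. Choose $K$ large, and then $L\ge K\rho\,\Lambda(\epsilon,K^2)$. Let $p,p'$ be at supremum distance greater than $KL$, deep inside a large square root. Reveal the tree down to its first vertices of size less than $L$.

With probability at least $1-2C/K$, the two vertices containing $p$ and $p'$ are good. They are then distinct and have aspect ratios at most $K^2$. Their subtrees are conditionally independent. By Lemma 9, the conditional law of each window of radius $\rho$ is within $\epsilon$ of its limiting law. The joint law of the two windows is thus within $2C/K+2\epsilon$ of the product law. This proves mixing. ■

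### C. Proof of Theorem 1(iii)

First take a fixed root state and root squares which, divided by $L$, converge to a fixed square. By (2), $L$ times the probability of a cut at a given rescaled location converges to the corresponding integrand of $B^w(z^w,z^w)_j/z^w_j$. These integrands form a probability density, since $z^w=B^w(z^w,z^w)$. By Scheffé's lemma and induction, any fixed number of generations converges in law after rescaling.

Fix $b>0$. A vertex of size at least $bL$ contains at least $b^2L^2$ of the $O(L^2)$ pixels. By Lemma 8(a), the expected number of such vertices is bounded independently of $L$. They form a subtree containing the root, so they lie in the first $i$ generations except with probability $O_b(1/i)$. Hence the whole rescaled hierarchy converges in law.

Now apply Lemma 9 with radius $\rho L$. On that window, $\Xi$ is within $\epsilon$ in total variation of the hierarchy of a square with margins about $\Lambda\rho L$, uniformly in $L$. We have just shown that the latter converges after rescaling. Since $\epsilon$ and $\rho$ are arbitrary, $\Xi/L$ converges in law.

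Replacing $L$ by a constant multiple shows that the limit is dilation invariant. It is translation invariant because $\Xi/L$ is invariant under $L^{-1}\mathbb Z^2$.

Let $\nu(S)$ be its expected number of rectangles per unit area with size in $S$. Dilation invariance gives $\nu(bS)=b^{-2}\nu(S)$. Lemma 8(a) and Fatou's lemma give $\nu((1,2))<\infty$. Lemma 8(b) gives $\nu\ne0$, because rescaled good rectangles form a compact set. Therefore $\nu([r,\infty))=cr^{-2}$ with $0<c<\infty$. ■

### D. Proof of Corollary 1

Take a grammar from Theorem 1 and attach a sign to each state. Let each child, and each emitted pixel, independently keep its parent's sign with probability $(1+\lambda)/2$, where $0<\lambda<1$. All rules have positive probability. Neither $Z$ nor the law of the rectangles changes, so the preceding proofs apply.

By symmetry and uniqueness of the limit, $\mathbf Eu_p=0$. Given the unsigned tree, the expectation of $u_pu_{p'}$ is $\lambda^{D}$, where $D$ is the tree distance between the two pixels.

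Take $L=K|p-p'|$ with $K$ a large constant. By Lemma 8(b), $R(L)$ contains both pixels with probability at least $3/4$. By Lemma 8(a), the expected number of their ancestors of size less than $L$ is $O(\log L)$. So $D\le C\log L$ with probability at least $1/2$, where $C$ does not depend on $\lambda$. The covariance is at least $\frac12L^{-C\log(1/\lambda)}$. Take $\lambda$ close to one. ■

## VI. Discussion and Conclusions

### A. One-Dimensional Grammars

For a strictly positive one-dimensional grammar, the Drmota–Lalley–Woods theorem gives $Z_j(n)\sim c_je^{fn}n^{-3/2}$ [5]. The root is then cut in its middle half with probability of order $n^{-1/2}$. Eq. (2) is a two-dimensional counterpart on an open set of grammars. It has no perimeter term, and balanced cuts of a square keep a probability bounded away from zero. General limit theorems for Markov branching trees [8] assume the asymptotics of the splitting probabilities. Here the main task was to derive them.

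### B. Other Multiscale Models

Dynamic trees [20] and overlapping trees [9] were designed to reduce the artifacts of fixed trees. Stationary recursive partitions with scaling properties are also known, notably STIT tessellations [14] and the Mondrian process [18]. Fragmentations that favor the longer side are studied in [4]. These partitions and fragmentations use the dimensions of a region to decide how it is cut. An SRT has finitely many states and no direct access to those dimensions.

The conversion of tree distance into power-law correlation in Corollary 1 is the mechanism of [11]; see [10] for a recent study on fixed trees. The corollary obtains it in a stationary and mixing planar field.

### C. Methods

Section III follows the stable-manifold approach to renormalization [2], with $f$ absorbing the only growing mode. The equation for $g^0$ is a distributional fixed-point equation of the kind studied in [17], and the Fourier norm in Lemma 6 comes from [7]. The treatment of rounded labels uses collectively compact approximation [1]. Section V uses the drift and minorization method [12].

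### D. Limitations

The construction is two-dimensional, and it estimates neither the number of states nor the size of the open set. We do not claim that every positive grammar behaves in this way. Scale invariance is proved for the hierarchy with its states. We have not constructed a continuum limit of the pixel values.

Small grammars may have the same behavior. Consider unlabeled admissible trees in which a first child never repeats the orientation of its parent. Their numbers $Z(n,n)$ for $n=1,\dots,5$ are $1,2,14,274,14294$, and $nZ(n,n)e^{-0.465n^2}$ lies between $0.62$ and $0.65$ in all five cases. We conjecture that (2) holds for these counts.

## Appendix

### Proof of Lemma 1

For $p\ge1$, the function $b\mapsto e_p(m,b)$ increases up to $b=m$, where it equals $1/m$, and then decreases. It changes by a bounded factor when either argument does. If $p\ge|x|+1$, then

$$\int_0^\infty(mb)^xe_p(m,b)\,db=Cm^{2x}\le C(mn)^x\alpha^{|x|}.\tag{15}$$

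The same bound holds for lattice sums, by comparing each term with the integral over $[b,b+\varepsilon]$.

(a) Split the convolution at its midpoint. On each half, bound the factor belonging to the larger child by its weight at $(m,n)$, and integrate the other factor using (15). Functions in $\mathcal S^x$ vanish to infinite order on the positive axes. Derivatives therefore pass inside the convolution, which gives the last claim.

(b) The value at $(m,n)$ uses only points $(a,b)$ with $a\le m$ and $b\le n$. At those points, $(ab)^x\le(mn)^{x+1}(ab)^{-1}$. It thus suffices to treat $x=-1$.

Expand the $q$-th power into words in the two orientations. Each factor preserves $X_3^{-1}$, $\bigcap_pX_p^{-1}$, and $\mathcal S^{-1}$. Since $w$ is alternating, every nonzero word contains two disjoint changes of orientation. Up to transposition, a change is a sum of maps

$$h\mapsto g*_{\mathsf v}(g'*_{\mathsf h}h),\qquad g,g'\in\mathcal S^0.$$

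For $n\ge m$ we have $|g'(m-a,n)|\le C_pe_p(m,n)$. So on that half of the quadrant, $g'*_{\mathsf h}h=O((mn)^{-1}e_p)$ for every $p$. Convolution with $g$ produces the same bounds for $n\le m$. By splitting at the midpoint, it preserves them for $n\ge2m$. Thus the first change maps $X_3^{-1}$ into $\bigcap_pX_p^{-1}$.

The second change is

$$\int_0^n\!\!\int_0^m g(m,n-b)\,g'(m-a,b)\,h(a,b)\,da\,db.$$

All derivatives in $m,n$ fall on $g,g'$, with no boundary terms. By (a), the result lies in $\mathcal S^{-1}$.

(c) The error of a Riemann sum is at most $\varepsilon$ times the variation of the integrand. In the vertical case, $|\partial_nz|$ and $|\partial_nz'|$ are at most $Ce_4/m$. By (a), the variation is at most $Ce_4/m\le C(mn)^{-1/2}e_3$. The horizontal case is symmetric.

(d) Let $\bar z$ have degree zero and shape $|\varphi|+|\varphi'|$. Differentiating (4) gives $\bar z\le2B(\bar z,\bar z)$.

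Suppose $\bar z\in X^0_p$, and consider the half $n\ge m$. The horizontal terms are at most $Cme_p^2\le Ce_{2p}$. By splitting at the midpoint, the vertical terms of a state are $O(e_{2p})$ once this is known for its vertical children. Induction along the acyclic graph gives $\bar z=O(e_{2p})$ on this half. The other half is symmetric. Hence $\varphi$ and $\varphi'$ decay faster than every exponential.

The identity $\partial_n^{i+1}(g*_{\mathsf v}h)=\partial_n^ig*_{\mathsf v}\partial_nh$ and its transpose now give all higher derivatives by induction, since each term is homogeneous. ■

### Proof of Lemma 3

Let $\lfloor\cdot\rfloor$ round down to a multiple of $\varepsilon$. Extend lattice functions by $h(m,n)=h(\lfloor m\rfloor,\lfloor n\rfloor)$, with value zero if a rounded coordinate is zero. This changes norms by bounded factors.

Define $\tilde{\mathcal L}$ on all of $X$ by replacing the kernel $z^0(m,n-b)$ of $\mathcal L^0$ with $z^0(\lfloor m\rfloor,\lfloor n\rfloor-\lfloor b\rfloor)$, and likewise horizontally. On step functions, $\tilde{\mathcal L}=2B_\varepsilon(z^0,\cdot)$.

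Since $z^0\in\mathcal S^0$ vanishes for $mn\le1$, we have $|\nabla z^0|\le Ce_4$. For $m,n\ge\varepsilon$, the two kernels therefore differ by at most $C\varepsilon\,e_4(m,n+\varepsilon-b)$.

If $\min(m,n)<\varepsilon$, the new kernel vanishes. The old one is then supported at aspect ratios at least $\varepsilon^{-2}$, so it is at most $C\varepsilon\,e_4(m,n-b)$.

Lemma 1(a) now gives $\|\tilde{\mathcal L}-\mathcal L^0\|=O(\varepsilon)$. The extension of $mn\,t_\varepsilon$ also tends to $mn\,t^0$ in $X$. The extended version of $A_\varepsilon$ thus tends to $A$ in norm, and it has a uniformly bounded inverse by Lemma 2.

Finally, $\tilde{\mathcal L}h$ on a lattice cell uses $h$ only on earlier cells of the same row or column. By induction on cells, the solution for a step-function right side is itself a step function. ■

### Proof of Lemma 5

We have $\tilde U_i\ge\eta/2$. Hence $|M|\le\max|\xi_i|$, $J\le Ce^{\sigma\min|\xi_i|}$, and $|u^x|\le1$. It follows that

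$$J\,|u^x|\,e^{\lambda|\tilde N+M|}\le Ce^{\lambda|\xi_1|+\lambda|\xi_2|},$$

which proves boundedness. By approximation, we may now assume that $g$ is jointly continuous and supported in $|\xi_2|\le R_0$.

By convexity, $e^{\sigma|M|}\le\sum_i\tilde U_ie^{\sigma|\xi_i|}$. If $|\xi_1|\ge R_0+R$ and $\sigma R\le1$, this gives

$$|M|\le|\xi_1|-\eta R/4.$$

The same inequality holds at $\sigma=0$. So the part of $h$ with $|\xi_1|\ge R_0+R$ contributes at most $Ce^{-\eta R/4}\|h\|$. We may therefore assume that $\xi_1$ is bounded too.

In (8), replace $U$ by the unrounded label $y=r+\sigma N+s\log U$, and replace $\xi_2$ by $\xi=\tilde N+M$. Both substitutions are monotone for small $\sigma$. Their derivatives converge uniformly to $s/U$ and $U_2$, respectively. After integrating over $N_0$, we obtain

$$\mathcal B_{\sigma,x}(h,g)_r(\xi)=\iint k_\sigma(r,\xi;y,\xi_1)\,h_{\pi(y)}(\xi_1)\,dy\,d\xi_1 .$$

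The kernels $k_\sigma$ are uniformly bounded and have a common compact support.

The only possible discontinuity of $k_0$ occurs where the second label, $r+s\log(1-e^{s(y-r)})$, is zero. Remove the set where this label has modulus less than $\epsilon$. For each $r$, this removes values of $y$ of measure $O(\epsilon)$. On the remainder, $k_0$ is uniformly continuous and $k_\sigma\to k_0$ uniformly.

Letting $\epsilon\to0$ proves the approximation. The same continuity and the Arzelà–Ascoli theorem give compactness and continuity in $r$. The bounded factor $N_0$ in $\mathcal B'$ changes none of these steps. ■

### Proof of Lemma 8

Put $z=e^{-fmn}Z$. By Proposition 1, $z\le Ce_3$ uniformly over the neighborhood. For each fixed strictly positive grammar, $z/e_3$ is bounded below at bounded aspect ratios.

Let $\epsilon_0>0$ be a small constant depending only on the uniform upper bound. Since $\bar w$ is alternating, induction along its two acyclic graphs gives numbers $\kappa^o_j>0$ with

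$$\sum_{k,l}w^o_{jkl}(\kappa_k^o+\kappa_l^o)<\epsilon_0\kappa_j^o\tag{16}$$

at $w=\bar w$. Shrink the neighborhood so that (16) persists.

For a vertex with state $j$ and shape $m\times n$, put $V=\kappa^o_je_2/z_j$, where $o=\mathsf v$ if $n\ge m$ and $o=\mathsf h$ otherwise. Then $V$ is bounded below by a positive constant, and it is bounded above at bounded aspect ratios. Let the two children have area fractions $u_1,u_2$ and values $V_1,V_2$. We claim that, for some $K_0$,

$$\mathbf E\sum_iu_i^{-1/4}V_i\le\tfrac12V+C\,\mathbf 1\{\alpha\le K_0\}.\tag{17}$$

Suppose $n\ge2m$, and multiply the left side by $z_j$. By (1) and (15), there are three contributions.

- Children of vertical cuts with width at least $n/2$ contribute at most $C_0\epsilon_0\kappa_j^{\mathsf v}e_2$, by (16). Here $C_0$ depends only on the uniform upper bound, and we take $\epsilon_0=1/(4C_0)$.
- The other children of vertical cuts have siblings of weight $O(e_3(m,n))$. They contribute $O(\alpha^{1/4}e_3)$.
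- Children of horizontal cuts also have siblings of weight $O(e_3(m,n))$. They contribute $O(e_3)$.

The left side of (17) is thus at most $(\frac14+C\alpha^{-3/4})V$. The case $m\ge2n$ is symmetric. At bounded aspect ratio, the left side is bounded by Lemma 1(a). This proves (17).

Write $|R|$ for area, and put $W(R)=\min(|R|/L^2,L^2/|R|)^{1/4}$. Passing to a child multiplies $W$ by at most $u_i^{-1/4}$. Summing (17) over the ancestors of $p$ gives

$$\mathbf E\sum_{R\ni p}W(R)V(R)\le2V(\text{root})+C\,\mathbf E\sum_{R\ni p}W(R)\mathbf 1\{\alpha(R)\le K_0\}.\tag{18}$$

By (2), a rectangle with $\alpha\le K_0$ and more than one pixel is cut in the middle half of its longer side with probability bounded below. Hence the expected number of such ancestors with area in any interval $(3t/4,t]$ is bounded. Summing a geometric series bounds the right side of (18) by $C(\alpha_0)$. Since $V$ is bounded below, (a) follows.

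For (b), consider a vertical cut at a prescribed location. The larger child has weight $O(e_3(m,n))$, and the smaller has weight $O(1/m)$. So the cut has probability at most

$$\frac{Ce_3}{mz_j}\le\frac{CV}{\sqrt{mn}}.$$

The same final bound holds for horizontal cuts. There are $O(L/K)$ lattice lines within distance $L/K$ of $p$. Apply (18) at the scales $2^iL$. The probability that an ancestor of size at least $L$ is cut along one of these lines is at most

$$C\,\frac LK\sum_{i\ge0}\frac1{2^iL}\le\frac{2C}K .$$

If no such cut occurs, all margins of $R(L)$ are at least $L/K$. Its area is less than $L^2$, so all its margins are also at most $KL$. ■
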